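# On the Limits of Bayesian Adaptation by Mixtures

Claude

*Autonomous unpublished manuscript*

**Summary:** We study Bayesian estimation of a smooth density on $[0,1]^d$, $d\ge2$, that may have zeros, using mixtures of a given family of kernels. We show that such a prior can adapt in Hellinger distance only up to a smoothness of order $V^{1/(d-1)}$, where $V$ is the dimension of the family, a combinatorial version of its number of parameters. The kernels and the law of the weights are arbitrary. The prior must not depend on the sample size $n$, must draw its kernels independently from a base measure, and must have predictive densities bounded below by a power of $n$. This includes Dirichlet and Pitman–Yor mixtures whose mean density is bounded away from zero. The order $V^{1/(d-1)}$ is sharp: we construct kernels with $O(A^{d-1})$ parameters and a Dirichlet mixture of them that adapts, up to a logarithmic factor, to every Hölder smoothness up to $A$.

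## 1 Introduction

Let $X_1,\dots,X_n$ be a sample from a density $p_0$ on $I=[0,1]^d$. For $\alpha>0$ and $1\le s\le2$ let $\mathcal H_{\alpha,s}$ be the set of densities $p_0=f^s$ with $f\ge0$ in the Hölder space $C^\alpha(I)$. No positive lower bound is imposed. Lember and van der Vaart (2007) constructed priors on nets whose posteriors attain the Hellinger rate
$$\varepsilon_{n,\alpha,s}=n^{-s\alpha/(2s\alpha+2d)} \tag{1.1}$$
without knowledge of $\alpha$ or $s$. For $s=2$ this is the classical minimax rate. For $s=1$ it is the minimax rate found by Birgé (1986).

In practice, priors on densities are most often mixtures
$$p=\sum_{j\ge1}W_j\phi_j, \tag{1.2}$$
with random weights $W_j$ and kernels $\phi_j$ drawn from a parametric family. We ask whether they can be as adaptive as priors on nets.

There is reason to hope so. Linear smoothing with a positive kernel cannot exploit more than two derivatives. Nevertheless Rousseau (2010), Kruijer et al. (2010) and Shen et al. (2013) found that mixtures of beta or normal kernels adapt to arbitrarily high smoothness. Their theorems restrict the behaviour of $p_0$ where it is small, for instance through smoothness of $\log p_0$ or moments of $|D^jp_0|/p_0$. The same is true of the results of Canale and De Blasi (2017) on location-scale mixtures. One might expect a sufficiently flexible parametric kernel to make such conditions unnecessary.

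We show that for $d\ge2$ there is no such kernel, and we determine the order of the flexibility that is needed. Within the class of mixture priors defined in Section 2, adaptation up to a large smoothness $A$ requires a kernel family of dimension at least a constant times $A^{d-1}$, and a dimension of this order suffices. In particular, every such prior on a finite-dimensional family misses the parametric rate by a power of $n$ at some polynomial density.

The exponent $d-1$ is the dimension of a zero set. The terms of a mixture cannot cancel, so near a zero set each kernel must follow its shape. Following a hypersurface to order $A$ takes about $A^{d-1}$ parameters. For the lower bound we must exclude that irregular kernels do better by following many hypersurfaces at once. For the upper bound we must handle singular zero sets, and we cannot use local polynomials as kernels, because these have about $A^d$ coefficients.

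Both halves rest on approximation theorems that do not involve a prior. Related work in approximation theory treats specific kernels. Hangelbroek and Ron (2010) show that Gaussians with coefficients of either sign achieve arbitrarily high orders. Ma et al. (2024) bound the number of components needed to approximate a Gaussian location mixture. Our upper bound uses a decomposition into analytic cells, an idea due to Yomdin (2008) and Binyamini and Novikov (2019). We prove the version that we need.

Section 2 states the results on posterior distributions. Section 3 gives the lower bounds, and Section 4 the approximation by the new kernels. Section 5 collects auxiliary results and proves the two main theorems.

### 1.1 Notation

Densities are relative to Lebesgue measure on $\mathbb R^d$, and $|E|$ is the measure of a set $E$. For nonnegative functions, $h(p,q)=\|\sqrt p-\sqrt q\|_2$. The posterior has *rate $\varepsilon_n$ at $p_0$* if, for some $M$,
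$$\Pi\big(h(p,p_0)>M\varepsilon_n\mid X_1,\dots,X_n\big)\to0$$
in $P_0^n$-probability. We write
$$\Lambda_n(p)=\prod_{i=1}^n\frac p{p_0}(X_i),\qquad Z_n=\int\Lambda_n\,d\Pi .$$
The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may change from line to line and may depend on quantities fixed in a statement. The constants $c_d,C_d$ depend on $d$ only.

## 2 Main results

A *kernel family* $\mathcal K$ is a set of probability densities on $\mathbb R^d$, with $(\phi,x)\mapsto\phi(x)$ measurable. It has *dimension at most $V$*, where $V\ge1$, if for some $C$ the level sets
$$\{\phi>t\},\qquad\phi\in\mathcal K,\ t>0,$$
cut out at most $Cm^V$ subsets from any $m$ points of $I$, for every $m$.

By Sauer's lemma this holds if the level sets have Vapnik–Chervonenkis dimension at most $V$. It also holds for a finite union of semialgebraic families with $V-1$ real parameters. Indeed, the subset is then determined by the signs of $O(m)$ polynomials of bounded degree in $V$ variables, and these have $O(m^V)$ sign patterns (Warren (1968), Pollack and Roy (1993)).

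A *mixture prior* on $\mathcal K$ is the law $\Pi$ of (1.2), where the $\phi_j$ are i.i.d. from a *base measure* $G$ on $\mathcal K$ and $(W_j)$ is an independent random probability vector with an arbitrary law. The prior does not depend on $n$.

Let $\mu_n(x_1,\dots,x_n)=\int\prod_ip(x_i)\,d\Pi(p)$ and $\mu_0=1$. We impose a lower bound on the predictive densities: for some $c\in(0,1]$ and $b\ge0$,
$$\mu_n(x_1,\dots,x_n)\ge c\,n^{-b}\mu_{n-1}(x_1,\dots,x_{n-1}),\qquad n\ge1,\ x_i\in I. \tag{2.1}$$

The difficult densities are as follows. Let $d\ge2$, write points as $(x,y)\in\mathbb R^{d-1}\times\mathbb R$, and set $B=[1/4,3/4]^{d-1}$. Given $V$, let $k$ be the smallest positive integer with
$$K:=\binom{k+d-1}{d-1}\ge17V,\qquad\text{and set}\qquad\rho=21k(d+3). \tag{2.2}$$
Then $\rho\le C_dV^{1/(d-1)}$. Let $\Theta$ be the open set of polynomials $\theta$ on $\mathbb R^{d-1}$ of degree at most $2k+1$ with $\theta(B)\subset(1/4,3/4)$. A bounded density $p_0$ on $I$ *vanishes along $\theta$* if, for some $s\in[1,2]$,
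$$p_0(x,y)\asymp|y-\theta(x)|^{2s}\qquad\text{on }[1/4,3/4]^d .$$
Examples are $p_0=f^s$ with $f=\chi\cdot(y-\theta(x))^2$, where $\chi$ is a constant or a suitable smooth cut-off function. These belong to $\mathcal H_{\alpha,s}$ for every $\alpha$.

**Theorem 2.1** *Let $d\ge2$ and let $\Pi$ be a mixture prior satisfying (2.1) on a kernel family of dimension at most $V$. Set*
$$\gamma=\frac1{5\rho}\ge c_dV^{-1/(d-1)} .$$
*Then for Lebesgue almost every $\theta\in\Theta$ and every $p_0$ that vanishes along $\theta$, the posterior does not have rate $n^{-1/2+\gamma}$ at $p_0$.*

For the converse, fix an integer $r\ge1$. Let $\mathcal K_r$ consist of the densities of the random vectors $Y$ given by
$$Y_i=a_i(T_1,\dots,T_{i-1})+b_i(T_1,\dots,T_{i-1})\,T_i,\qquad i=1,\dots,d. \tag{2.3}$$
Here the $T_i$ are independent beta variables with parameters in $\{1,\dots,r+1\}$. The functions $a_i,b_i$ are polynomials of degree at most $r$ with $0\le a_i<a_i+b_i\le1$ on $[0,1]^{i-1}$. Transformations of this triangular form are known as autoregressive flows (Kingma et al. (2016)).

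The total number of coefficients is
$$D_r=2\binom{r+d}{d-1}\le C_dr^{d-1}.$$
For each choice of the beta parameters the density is semialgebraic in its argument and the coefficients. Hence $\mathcal K_r$ has dimension at most $D_r+1$.

Let $\mathcal K_{r,m}$ be the subset with coefficients in $2^{-m}\mathbb Z$. It has $O(2^{mD_r})$ elements and contains the uniform density. We use discrete base measures such that, for some $C$,
$$\sum_\phi\sqrt{G\{\phi\}}<\infty,\qquad G\{\phi\}\ge e^{-C(m+1)}\quad(\phi\in\mathcal K_{r,m},\ m\ge0). \tag{2.4}$$
An example is $G_r\propto\sum_m2^{-3mD_r}\sum_{\phi\in\mathcal K_{r,m}}\delta_\phi$. A *Dirichlet mixture* has weights $W_j=U_j\prod_{i<j}(1-U_i)$, where the $U_j$ are i.i.d. beta$(1,\tau)$ for some $\tau>0$.

**Theorem 2.2** *Let $d\ge1$ and let $\Pi$ be a Dirichlet mixture with a discrete base measure satisfying (2.4). Then the posterior has rate $\varepsilon_{n,\alpha,s}(\log n)^2$ at every $p_0\in\mathcal H_{\alpha,s}$, for all $0<\alpha<r/15$ and $s\in[1,2]$.*

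Both proofs are given in Section 5. Call a prior *adaptive up to $A$* if it has the rate of Theorem 2.2 at every $p_0\in\mathcal H_{\alpha,s}$, for all $\alpha\le A$ and $s\in[1,2]$. Let $A(V)$ be the supremum of such $A$ over all kernel families of dimension at most $V$ and all mixture priors on them that satisfy (2.1).

**Corollary 2.3** *For $d\ge2$ and $V\ge d^2+d+1$,*
$$c_dV^{1/(d-1)}\le A(V)\le C_dV^{1/(d-1)} .$$

**Proof:** If $\alpha\ge d/(2\gamma)$, then $\varepsilon_{n,\alpha,s}$ is smaller than $n^{-1/2+\gamma}$ by a power of $n$. Theorem 2.1 therefore gives the upper bound. For the lower bound take the largest $r$ with $D_r+1\le V$ and apply Theorem 2.2 with $G=G_r$. This measure has an atom at the uniform density, so (2.1) holds by the next example. □

**Example 2.4** In the urn scheme of a Dirichlet or Pitman–Yor process, the $n$th observation receives a fresh kernel from $G$ with probability at least $c/n$, whatever the past. Thus (2.1) holds if the mean density $\int\phi\,dG(\phi)$ is bounded away from zero on $I$.

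Theorem 2.1 then applies to normal and Student kernels with unrestricted covariance matrices, whose level sets are ellipsoids. It also applies to kernels from any finite-dimensional exponential family, and to B-splines of fixed order with free knots. No tail condition on $G$ and no continuity of the kernels is needed.

**Example 2.5** A prior on the degree restores full adaptation. If $w_r>0$ decreases fast enough, then $G=\sum_rw_rG_r$ satisfies (2.4) for every $r$. The resulting Dirichlet mixture is adaptive up to every $A$. For $d=1$ the dimension need not grow with $A$ at all, since $D_r=2$ for every $r$.

**Remark 2.6** Theorem 2.1 asserts failure along a subsequence of sample sizes, and concerns fixed priors. Theorem 3.4 below bounds the prior mass near $p_0$ uniformly in the law of the weights. Thus, for a fixed base measure as in that theorem, weights that depend on $n$ cannot restore the prior mass condition of Lember and van der Vaart (2007) at the rate $n^{-1/2+\gamma}$. We do not claim a lower bound on the posterior rate for such weights.

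## 3 Densities that vanish on a hypersurface

In this section $d\ge2$, the family $\mathcal K$ has dimension at most $V$, and $k,K,\rho$ are as in (2.2). For an integer $N\ge1$ set
$$\eta=\frac1{8N},\qquad\delta=\eta^{4k(d+3)} .$$
Given $\theta$, let $\nu_0$ and $\nu_1$ be the uniform distributions on the shells
$$\{x\in B,\ 0<y-\theta(x)<\eta\delta\}\qquad\text{and}\qquad\{x\in B,\ \delta<y-\theta(x)<2\delta\}.$$
A density that vanishes along $\theta$ is much smaller on the first shell than on the second. We show that level sets of kernels can hardly distinguish the two.

**Lemma 3.1** *Let $\theta$ be a polynomial of degree at most $2k+1$ with independent standard normal coefficients. For every Borel set $A\subset\mathbb R^d$,*
$$\Pr\big(\nu_1(A)-\nu_0(A)>\eta\big)\le C\delta^{K/4},$$
*where $C$ depends only on $k$ and $d$.*

**Proof:** Let $\psi=\delta^{-1}1_{(\delta,2\delta)}-(\eta\delta)^{-1}1_{(0,\eta\delta)}$ and $\Psi(u)=\int_{-\infty}^u\psi$. Define
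$$H(x,u)=\int1_A(x,y)\psi(y-u)\,dy,\qquad\tilde H(x,u)=-\int1_A(x,y)\Psi(y-u)\,dy .$$
Then $|H|\le1$, $|\tilde H|\le2\delta$ and $\partial_u\tilde H=H$. The difference $\nu_1(A)-\nu_0(A)$ is the average of $H(x,\theta(x))$ over $B$.

We first reduce to a product of averages over cubes in general position, in the spirit of the multilinear method of Bourgain and Guth (2011). Partition $B$ into equal cubes $S$ of side $\lambda\asymp\eta^k$, and let $H_S$ be the average of $H(x,\theta(x))$ over $S$. If $\nu_1(A)-\nu_0(A)>\eta$, then the union $E$ of the closed cubes with $H_S>\eta/2$ has measure at least $\eta|B|/2$.

The polynomials of degree at most $k$ on $\mathbb R^{d-1}$ form a space of dimension $K$. Choose $z_1,\dots,z_K\in E$ to maximize the absolute value of its Vandermonde determinant. By Cramer's rule the Lagrange polynomials of these points are bounded by 1 on $E$. Write $\|\cdot\|$ for the supremum norm on $B$. Lemma 5.1 gives
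$$\|Q\|\le C_1\eta^{-k}\max_j|Q(z_j)|,\qquad\deg Q\le k.$$
Moving $z_j$ within its cube $S_j\subset E$ changes $Q(z_j)$ by at most $C\lambda\|Q\|$. Hence, if $\lambda$ is a sufficiently small multiple of $\eta^k$,
$$\|Q\|\le2C_1\eta^{-k}\max_j|Q(x_j)|\qquad\text{for all }x_j\in S_j,\ \deg Q\le k. \tag{3.1}$$
The event in the lemma therefore implies that $\prod_jH_{S_j}^2>(\eta/2)^{2K}$ for some tuple of cubes satisfying (3.1). This property of a tuple is not random, and there are at most $C\eta^{-k(d-1)K}$ tuples.

Fix such a tuple and points $x_j\ne x_j'$ in $S_j$. For each $j$ there is a polynomial $R_j$ of degree at most $2k+1$ that equals 1 at $x_j$, vanishes at the other $2K-1$ points, and satisfies
$$\|R_j\|\lesssim\eta^{-2k}/|x_j-x_j'| .$$
Indeed, multiply three polynomials that equal 1 at $x_j$. The first vanishes at the $x_i$ with $i\ne j$, and the second at the $x_i'$ with $i\neq j$. Both are supplied by (3.1). The third is affine and vanishes at $x_j'$.

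Set $F(\theta)=\prod_j\tilde H(x_j,\theta(x_j))H(x_j',\theta(x_j'))$. The interpolation property gives
$$\mathrm E\prod_jH(x_j,\theta(x_j))H(x_j',\theta(x_j'))=\frac{\partial^K}{\partial t_1\cdots\partial t_K}\,\mathrm EF\Big(\theta+\sum_jt_jR_j\Big)\Big|_{t=0}.$$
On the right, transfer the shift to the normal density and differentiate that density. This bounds the absolute value by $C\|F\|_\infty\prod_j\|R_j\|$, where $\|F\|_\infty\le(2\delta)^K$. The left side is also bounded by 1, and hence by the geometric mean of the two bounds, which is at most
$$C\prod_j\Big(\frac{\delta\eta^{-2k}}{|x_j-x_j'|}\Big)^{1/2}.$$
The average of $|x-x'|^{-1/2}$ over $x,x'\in S_j$ is $O(\lambda^{-1/2})$. Averaging over all $2K$ points thus yields $\mathrm E\prod_jH_{S_j}^2\lesssim(\delta\eta^{-3k})^{K/2}$.

By Markov's inequality and a union bound, the probability in the lemma is at most
$$C\big(\delta^{1/2}\eta^{-3k/2-2-k(d-1)}\big)^K\le C\big(\delta^{1/2}\eta^{-k(d+3)}\big)^K=C\delta^{K/4}.\qquad\square$$

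**Lemma 3.2** *For almost every $\theta\in\Theta$ and all sufficiently large $N$, every level set $A$ of $\mathcal K$ satisfies $\nu_1(A)-\nu_0(A)\le2\eta$.*

**Proof:** We use the covering argument of Dudley (1978). Suppose that $L\geq2$ level sets have pairwise symmetric differences of measure at least $\epsilon$ in $I$. With positive probability, $\lceil2\epsilon^{-1}\log L\rceil$ uniform points distinguish all of them. Hence $L\lesssim(\epsilon^{-1}\log L)^V$, which implies $L\lesssim\epsilon^{-2V}$.

The level sets therefore have a $\delta^2$-net of size $O(\delta^{-4V})$. By Lemma 3.1, the probability that $\nu_1(A)-\nu_0(A)>\eta$ for some member of the net is at most $C\delta^{K/4-4V}\le C\delta^{1/4}$. This is summable in $N$, so almost surely it happens for finitely many $N$ only.

For $\theta\in\Theta$ and large $N$ the shells lie in $I$. Passing from the net to an arbitrary level set then costs at most $C\delta^2/(\eta\delta)\le\eta$. Finally, the normal law is equivalent to Lebesgue measure. □

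**Theorem 3.3** *For almost every $\theta\in\Theta$, every $p_0$ that vanishes along $\theta$, and all sufficiently large $N$,*
$$h^2(p_0,q)\ge N^{-\rho}$$
*for every linear combination $q$ of at most $N$ kernels from $\mathcal K$ with nonnegative coefficients.*

**Proof:** Write $q=\sum_jg_j$ with each $g_j$ a positive multiple of a kernel. Let $t_j$ be the smallest $t\ge0$ with $\nu_1(g_j>t)\le4\eta$. For $0<t<t_j$, Lemma 3.2 gives $\nu_1(g_j>t)\le2\nu_0(g_j>t)$. Integrating over $t$ shows that
$$\int\min(g_j,t_j)\,d\nu_1\le2\int g_j\,d\nu_0 .$$
The set $E=\bigcap_j\{g_j\le t_j\}$ therefore satisfies
$$\nu_1(E)\ge1-4N\eta=\tfrac12,\qquad\int_Eq\,d\nu_1\le2\int q\,d\nu_0 .$$
The densities of $\nu_0$ and $\nu_1$ are at most $C/(\eta\delta)$. Two applications of the triangle inequality give
$$c\delta^s\le\Big(\int_Ep_0\,d\nu_1\Big)^{1/2}\le\Big(2\int p_0\,d\nu_0\Big)^{1/2}+\frac{Ch(p_0,q)}{\sqrt{\eta\delta}} .$$
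The first term on the right is $O((\eta\delta)^s)=o(\delta^s)$. Hence $h^2(p_0,q)\gtrsim\eta\delta^5=(8N)^{-20k(d+3)-1}$. The claim follows because $20k(d+3)+1<\rho$. □

A good approximation thus needs many components. The next theorem shows that this is expensive for every law of the weights, because the components must also avoid the hypersurface.

**Theorem 3.4** *Let $G$ be a base measure on $\mathcal K$ whose mean density is positive on $I$. For almost every $\theta\in\Theta$ and every $p_0$ that vanishes along $\theta$, there are $c,C>0$ such that every mixture prior with base measure $G$ satisfies*
$$\Pi\big(h(p,p_0)\le\varepsilon\big)\le C\exp\big[-c\,\varepsilon^{-1/(\rho+1)}\big],\qquad0<\varepsilon<1 .$$

**Proof:** Let $E_\beta=\{x\in B,\ 0<y-\theta(x)<\beta\}$. Apply Lebesgue's differentiation theorem in the constant coefficient of $\theta$, followed by Fubini's theorem. For almost every $\theta$ we obtain, as $\beta\downarrow0$,
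$$\frac1\beta\int_{E_\beta}\phi\to\int_B\phi(x,\theta(x))\,dx\qquad\text{for }G\text{-almost every }\phi .$$
The limit has positive mean under $G$. Hence there is $c_1>0$ such that, for all small $\beta$, the i.i.d. indicators $\xi_j=1\{\int_{E_\beta}\phi_j\ge c_1\beta\}$ have mean at least $c_1$.

It suffices to treat small $\varepsilon$. Set
$$\beta=\varepsilon^{2/3},\qquad\omega_j=\min(W_j\varepsilon^{-4/3},1),\qquad N=\lceil\varepsilon^{-1/(\rho+1)}\rceil,$$
and suppose that $h(p,p_0)\le\varepsilon$. Then $\int_{E_\beta}p\le2P_0(E_\beta)+2\varepsilon^2\lesssim\varepsilon^2$, so that $\sum_j\omega_j\xi_j\le C_2$.

Moreover $\sum_j\omega_j>N$. Otherwise $q=\sum_{\omega_j=1}W_j\phi_j$ would have at most $N$ terms and satisfy $\|p-q\|_1\le N\varepsilon^{4/3}$. Theorem 3.3 would then give $N^{-\rho}\le4N\varepsilon^{4/3}$, which is false for small $\varepsilon$.

Given weights with $\sum_j\omega_j>N$, independence and Markov's inequality yield
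$$\Pr\Big(\sum_j\omega_j\xi_j\le C_2\,\Big|\,W\Big)\le e^{C_2}\prod_j\big(1-c_1(1-e^{-\omega_j})\big)\le e^{C_2-c_1N/2}.\qquad\square$$

## 4 Polynomial kernels

In this section $d\ge1$. We decompose a smooth density into nonnegative pieces built from polynomials, and cut each piece along cells adapted to the zeros of these polynomials. The cells are described by functions of at most $d-1$ variables.

### 4.1 Analytic cells

Let $\Omega=\{t\in\mathbb C^d:\max_i|t_i|<2\}$. A *chart* is a holomorphic map $\Phi:\Omega\to\mathbb C^d$, real at real points, of the form
$$\Phi_i(t)=a_i(t_1,\dots,t_{i-1})+b_i(t_1,\dots,t_{i-1})\,t_i .$$
We require that $\Phi(I)\subset I$, and that on $\Omega$
$$|\Phi_i|\le2,\qquad|b_i-\ell_i|\le\ell_i/2$$
for some numbers $\ell_i\in(0,1]$. The *cell* $\Phi((0,1)^d)$ has volume of the order $\prod_i\ell_i$.

To *subdivide* with mesh $\lambda$, where $1/\lambda$ is an integer, is to partition $I$ into cubes $z+\lambda I$ and replace $\Phi$ by the charts $t\mapsto\Phi(z+\lambda t)$. Other functions on $\Omega$ are transformed in the same way.

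Suppose that $g$ is holomorphic and free of zeros on $\Omega$, with $|g|\le R$ for some $R\ge1$. Then $\log(eR/g)$ has positive real part. By Harnack's inequality, on $\{\max_i|t_i|\le3/2\}$ and for $0<\epsilon\le1/4$,
$$|\nabla g|\lesssim|g|\log(eR/|g|)\le(|g|+\epsilon)\log(eR/\epsilon).$$
Consequently, after subdivision with a mesh that is a small multiple of $1/\log(1/\epsilon)$, we have in every new chart
$$|g(t)-g(0)|\le(|g(0)|+\epsilon)/100,\qquad t\in\Omega. \tag{4.1}$$

**Lemma 4.1** *Let $Q$ be a nonzero real polynomial on $\mathbb R^d$ of degree at most $k$, and let $0<\epsilon\le1/4$. There are at most $C\log^C(1/\epsilon)$ charts $\Phi$, with disjoint cells that cover $I$ up to measure $C\epsilon$, such that $Q\circ\Phi$ has no zeros in $\Omega$. The constant $C$ depends only on $d$ and $k$.*

**Proof:** We may assume that $\epsilon$ is a power of $1/2$. We use induction on $d$, the case $d=0$ being trivial.

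Write $y$ for the last coordinate, and replace $Q$ by the square-free part of $y(y-1)Q$. The product of its leading coefficient and its discriminant with respect to $y$ is a nonzero polynomial of bounded degree in $d-1$ variables. Apply the induction hypothesis to this product, and fix one of the resulting charts $\Phi'$.

The roots $\zeta_j(t)$ of $Q(\Phi'(t),\cdot)$ are distinct. Since the polydisc is simply connected, they are holomorphic functions of $t$. Two of them are the constants 0 and 1, and the others omit these values. By Montel's theorem, applied on complex lines, the roots satisfy a universal Lipschitz bound in the spherical metric on $\{\max_i|t_i|\le3/2\}$. After a subdivision with fixed mesh, each root therefore satisfies $|\zeta_j|\le4$ everywhere or $|\zeta_j|\ge3$ everywhere.

Retain the roots with $|\zeta_j|\le4$ everywhere. They include 0 and 1, and they are permuted by the conjugation $\zeta^*(t)=\overline{\zeta(\bar t)}$. Subdivide again so that (4.1) holds for their differences. With $z_j=\zeta_j(0)$ and $v_j=\zeta_j-z_j$, this says that
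$$|v_i-v_j|\le(|z_i-z_j|+\epsilon)/100. \tag{4.2}$$

Starting from $[0,1]$, bisect every interval whose length $\ell$ exceeds $\epsilon$ and whose distance to the set $\{z_j\}$ is less than $8\ell$. Boundedly many intervals are bisected in each generation, so we end with $O(\log(1/\epsilon))$ intervals. Each has length $\ell\ge\epsilon$. Because its parent was bisected, each of its points is within $18\ell$ of some $z_j$.

For every endpoint $y$ of these intervals choose a nearest $z_i$, and define
$$\sigma_y(t)=y+\tfrac12\big(v_i(t)+v_i^*(t)\big).$$
The point $\bar z_i$ is also nearest to $y$. The functions $\sigma_y$ are holomorphic and real at real points, with $\sigma_0=0$ and $\sigma_1=1$. For each interval $[y,y']$, of length $\ell$, (4.2) gives
$$|\sigma_{y'}-\sigma_y-\ell|\le(37\ell+\epsilon)/100\le\ell/2 .$$
Hence for real $t$ the intervals $[\sigma_y(t),\sigma_{y'}(t)]$ partition $[0,1]$.

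Discard the intervals at distance less than $8\ell$ from $\{z_j\}$. They have length $\epsilon$ and are bounded in number, so each fibre loses measure $O(\epsilon)$. For every other interval extend $\Phi'$ by
$$\Phi_d=\sigma_y+(\sigma_{y'}-\sigma_y)\,t_d .$$
For any retained root $\zeta_j$, a point $z_i$ nearest to $y$ satisfies $|z_i-z_j|\le2|y-z_j|$. Also $\epsilon\le|y-z_j|$. Thus (4.2) gives $|\sigma_y-y-v_j|\le0.03\,|y-z_j|$, and on $\Omega$
$$|\Phi_d-\zeta_j|\ge0.97\,|y-z_j|-3\ell>0 .$$
The same estimate for the root 0, together with $\ell\le1/16$, shows that $|\Phi_d|\le1.03+3\ell<2$. Hence $\Phi$ is a chart, and $\Phi_d$ also avoids the roots that were not retained. The leading coefficient does not vanish, so $Q\circ\Phi$ has no zeros. □

### 4.2 Approximation from below

**Lemma 4.2** *Let $Q_1\le Q_2$ be polynomials on $I$ of degree at most $k$, where $k\ge1$. Let $s\in[1,2]$ and $u=(Q_2)_+^s-(Q_1)_+^s$. For $0<\epsilon\le1/4$ there is a nonnegative combination $\tilde u$ of at most $C\epsilon^{-5d/r}$ kernels from $\mathcal K_{r,m}$, with $m\le C\log(1/\epsilon)$, such that*
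$$\tilde u\le u\ \text{ almost everywhere},\qquad\big|\{\tilde u<(1-\epsilon)u\}\big|\le\epsilon .$$
*The constant $C$ depends only on $d,k,r$.*

**Proof:** It suffices to treat small $\epsilon$ and to obtain the conclusion with $C\epsilon$ in place of $\epsilon$.

Apply Lemma 4.1 to the product of the nonzero polynomials among $Q_1$, $Q_2$ and $Q_2-Q_1$. Let $Q$ be any one of these, normalized so that $\sup_I|Q|=1$. Subdivide so that (4.1) holds for each $Q\circ\Phi$, with $\epsilon^k$ in place of $\epsilon$.

Discard the charts with $|Q(\Phi(0))|<\epsilon^k$. Their cells lie in $\{|Q|\le2\epsilon^k\}$, which has measure $O(\epsilon)$ by Lemma 5.1. Also discard the charts with $\prod_i\ell_i<\epsilon^2$. Their cells have total measure $O(\epsilon^2\log^C(1/\epsilon))=O(\epsilon)$.

In each remaining chart, every $Q\circ\Phi$ differs from its value at 0 by at most the fraction $1/50$ of that value. On the cell, either $u=0$, or $u=Q_2^s$, or $0<Q_1<Q_2$ and
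$$u=s(Q_2-Q_1)\int_0^1\big((1-v)Q_1+vQ_2\big)^{s-1}\,dv .$$
The first case needs no kernels. In the other two, let $\Delta=\prod_ib_i$ be the Jacobian. Then $w=(u\circ\Phi)\Delta$ extends holomorphically to $\Omega$, with $\sup_\Omega|w|\lesssim\inf_Iw$. On the cell, $u$ is the density of the image of $w(t)\,dt$ under $\Phi$.

Partition $I$ into cubes $S$ of side $\lambda=1/\lceil\epsilon^{-4/r}\rceil$. Let $S'$ be the cube concentric with $S$ of side $(1-\epsilon)\lambda$. Replace $a_i,b_i,w$ by their Taylor polynomials $\tilde a_i,\tilde b_i,\tilde w$ of degree $r$ at the centre. Cauchy's estimates give, on $S'$,
$$|\tilde a_i-a_i|\lesssim\lambda^{r+1},\qquad|\tilde b_i-b_i|\lesssim\lambda^{r+1}\ell_i,\qquad|\tilde w-w|\lesssim\lambda^{r+1}w. \tag{4.3}$$
Let $\tilde\Phi$ be the map with components $\tilde a_i+\tilde b_it_i$. After rescaling $S'$ to $I$ it has the form (2.3). In this form we round its coefficients to multiples of $2^{-m}$, where $2^{-m}\asymp\lambda^{r+2}\epsilon^2$. This changes $\tilde a_i$ and $\tilde b_i$ on $S'$ by $O(2^{-m}/\lambda)$. Since $\ell_i\ge\epsilon^2$, the bounds (4.3) remain valid.

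For $\tilde t\in S'$ solve $\Phi(t)=\tilde\Phi(\tilde t)$ one coordinate at a time. By (4.3),
$$|t_i-\tilde t_i|\lesssim\ell_i^{-1}\Big(\lambda^{r+1}+\max_{j<i}|t_j-\tilde t_j|\Big).$$
Inductively, every coordinate moves by at most $C\lambda^{r+1}/\prod_i\ell_i\le C\lambda\epsilon^2$. This is less than the margin $\lambda\epsilon/2$, so $t$ stays in $S$. Thus $\tilde\Phi(S')\subset\Phi(S)$.

Let $\tilde\Delta=\prod_i\tilde b_i$. By (4.3), $|\tilde\Phi(S')|=\int_{S'}\tilde\Delta\ge(1-C\epsilon)|\Phi(S)|$. On $\tilde\Phi(S')$ the image of $\tilde w1_{S'}\,dt$ under $\tilde\Phi$ has density
$$\frac{\tilde w(\tilde t)}{\tilde\Delta(\tilde t)}=(1+O(\epsilon))\frac{w(t)}{\Delta(t)}=(1+O(\epsilon))\,u .$$

On $S'$ the polynomial $\tilde w$ is a positive constant times $1+O(\lambda)$. Expand it in the tensor Bernstein basis of degree $r$ on $S'$. The constant function 1 has all coefficients equal to 1, so for small $\epsilon$ the coefficients of $\tilde w$ are positive. The image density is therefore a positive combination of $(r+1)^d$ kernels from $\mathcal K_{r,m}$.

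Sum these densities over all cubes and charts, and multiply by $1-C\epsilon$. The supports are disjoint, so the result has the required properties. The number of kernels is at most $C\log^C(1/\epsilon)\,\lambda^{-d}\lesssim\epsilon^{-5d/r}$. □

**Theorem 4.3** *Let $0<\alpha<r/15$, $s\in[1,2]$ and $p_0\in\mathcal H_{\alpha,s}$. For every $N\ge2$ there is a mixture $q$ of at most $N$ kernels from $\mathcal K_{r,m}$, with $m\le C\log N$, such that*
$$h^2(p_0,q)\le CN^{-s\alpha/d}.$$

**Proof:** Write $p_0=f^s$. On each dyadic cube of side $2^{-j}$, a Taylor polynomial approximates $f$ within $L_12^{-j\alpha}$, for some $L_1>0$. Subtract $L_22^{-j\alpha}$ from these polynomials and call the resulting function $f_j$. Here $L_2$ is chosen so that $L_2-L_1\ge2^{-\alpha}(L_2+L_1)$. Then
$$f_0\le f_1\le\dots\le f,\qquad f-f_j\lesssim2^{-j\alpha}.$$
Because $1\le s\le2$,
$$0\le p_0-(f_j)_+^s\le sf^{s-1}\min(f,C2^{-j\alpha})\lesssim2^{-js\alpha/2}\sqrt{p_0}. \tag{4.4}$$
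Set $u_0=(f_0)_+^s$ and $u_j=(f_j)_+^s-(f_{j-1})_+^s$. By (4.4) and the boundedness of $p_0$, we have $0\le u_j\lesssim2^{-js\alpha/2}\sqrt{p_0}$.

On each dyadic cube of side $2^{-j}$, the function $u_j$ has the form treated in Lemma 4.2. (For $j=0$ take $Q_1$ to be a large negative constant.) Fix $J$. For $j\le J$ apply that lemma on each of these cubes, after rescaling, with
$$\epsilon_j=\tfrac14\,2^{-3\alpha(J-j)} .$$
We obtain $\tilde u_j\le u_j$ with $\tilde u_j\ge(1-\epsilon_j)u_j$ outside a set $E_j$ of measure at most $\epsilon_j$. The kernels belong to $\mathcal K_{r,m}$ with $m\lesssim J+1$. Since $15\alpha<r$, their total number is at most
$$C\sum_{j\le J}2^{jd}\,2^{15d\alpha(J-j)/r}\lesssim2^{Jd}.$$

The function $q=\sum_{j\le J}\tilde u_j$ satisfies $q\le p_0$. Where $p_0>0$,
$$\sqrt{p_0}-\sqrt q\le\frac{p_0-q}{\sqrt{p_0}}\lesssim2^{-Js\alpha/2}+\sum_{j\le J}2^{-js\alpha/2}(\epsilon_j+1_{E_j}).$$
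Taking $L_2$-norms and using $s<3$ gives $h(p_0,q)\lesssim2^{-Js\alpha/2}$. Normalizing $q$ at most doubles this distance. Finally choose $2^{Jd}$ to be a small multiple of $N$. Bounded values of $N$ are absorbed in $C$. □

## 5 Auxiliary lemmas and proofs

The first three lemmas are known. Lemma 5.1 is the Remez inequality of Brudnyi and Ganzburg (1973). Lemma 5.2 is from Section 8 of Ghosal et al. (2000). Lemma 5.3 is due to Le Cam (1986); see also Proposition 5 of Birgé (2014).

**Lemma 5.1** *If $Q$ is a polynomial of degree at most $k$ on a cube $S\subset\mathbb R^m$ and $E\subset S$ has positive measure, then $\sup_S|Q|\le(4m|S|/|E|)^k\sup_E|Q|$.*

**Lemma 5.2** *If $p$ is a density with $p_0\le Rp$, then*
$$P_0\log\frac{p_0}p\lesssim h^2(p,p_0)(1+\log R),\qquad P_0\Big(\log\frac{p_0}p\Big)^2\lesssim h^2(p,p_0)(1+\log R)^2 .$$
*If both left sides are at most $\varepsilon^2$ for all $p$ in a set $\mathcal B$, then $Z_n\ge\Pi(\mathcal B)e^{-2n\varepsilon^2}$ with probability at least $1-1/(n\varepsilon^2)$.*

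**Lemma 5.3** *If $h(p_0,p_1)\ge\varepsilon$ and the probability measure $\Pi$ is concentrated on $\{p:h(p,p_1)\le\varepsilon/2\}$, then $P_0^n\big(\int\Lambda_n\,d\Pi\big)^{1/2}\le e^{-n\varepsilon^2/8}$.*

Small prior mass does not by itself rule out fast contraction. The next lemma shows that it does for a fixed prior satisfying (2.1). The factorization of the marginal likelihood into predictive densities that it uses is a standard device; see Yang and Barron (1999).

**Lemma 5.4** *Let $\Pi$ be a fixed prior satisfying (2.1), let $p_0$ be a bounded density on $I$, and let $0<\gamma<1/2$. If the posterior has rate $\varepsilon_n=n^{-1/2+\gamma}$ at $p_0$, then there is $M$ such that, for every $\gamma'>2\gamma$ and all sufficiently large $n$,*
$$\Pi\big(h(p,p_0)\le M\varepsilon_n\big)\ge\exp[-n^{\gamma'}].$$

**Proof:** By (2.1) and symmetry, deleting any $j$ arguments of $\mu_n$ increases its value by at most the factor $(n^b/c)^j$. Set $\beta_n=cn^{-b-1}$. Expanding the product gives
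$$\int\prod_{i=1}^n\big(p(x_i)+\beta_n\big)\,d\Pi(p)\le(1+1/n)^n\mu_n(x_1,\dots,x_n),\qquad x_i\in I. \tag{5.1}$$

Let $\mathcal B_l=\{h(p,p_0)\le M\varepsilon_l\}$, with $M$ such that $\Pi(\mathcal B_l\mid X_1,\dots,X_l)\to1$ in probability. Let $l<n$ and $q_p=(p+\beta_n1_I)/(1+\beta_n)$. By (5.1),
$$\frac{Z_n}{Z_l}\ge e^{-1}\,\Pi(\mathcal B_l\mid X_1,\dots,X_l)\,Y,$$
where $Y$ is the mean of $\prod_{l<i\le n}(q_p/p_0)(X_i)$ under the posterior at time $l$, conditioned on $\mathcal B_l$.

For $p\in\mathcal B_l$ we have $h^2(q_p,p_0)\lesssim\varepsilon_l^2$ and $p_0/q_p\lesssim1/\beta_n$. Condition on $X_1,\dots,X_l$. Jensen's inequality and Lemma 5.2 give $\mathrm E(-\log Y)\lesssim n\varepsilon_l^2\log n$, while $\mathrm E(\log Y)_+\le\mathrm EY\le1$. We may therefore apply Markov's inequality to $(\log Y)_-$. With probability tending to one as $l\to\infty$,
$$\log(Z_n/Z_l)\ge-n\varepsilon_l^2(\log n)^2. \tag{5.2}$$

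Fix an integer $L$ and let $n_i=\lceil n^{i/L}\rceil$ for $i=1,\dots,L$. Condition (2.1) gives $\log Z_{n_1}\ge-Cn_1\log n$. Apply (5.2) to the $L-1$ pairs $(n_i,n_{i+1})$, for which $n_{i+1}\varepsilon_{n_i}^2\lesssim n^{2\gamma+1/L}$. It follows that $\log Z_n\ge-n^{2\gamma+2/L}$ with probability tending to one.

Also $\int_{\mathcal B_n}\Lambda_n\,d\Pi\ge Z_n/2$ with probability tending to one. The expectation of this integral is at most $\Pi(\mathcal B_n)$. Hence $\Pi(\mathcal B_n)\ge\frac14\exp[-n^{2\gamma+2/L}]$ for large $n$, and $L$ is arbitrary. □

**Proof of Theorem 2.1:** By (2.1) with $n=1$ the mean density is positive on $I$, so Theorem 3.4 applies. Suppose that the posterior has rate $n^{-1/2+\gamma}$ at a density $p_0$ covered by that theorem. Comparing its upper bound with the lower bound of Lemma 5.4 gives
$$2\gamma\ge\frac{1/2-\gamma}{\rho+1},\qquad\text{that is,}\qquad\gamma\ge\frac1{4\rho+6}.$$
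This is false for $\gamma=1/(5\rho)$, because $\rho>6$. □

**Proof of Theorem 2.2:** We combine Theorem 4.3 with the stick-breaking sieve of Shen et al. (2013) and the summability argument of Walker et al. (2007) and Ghosal and van der Vaart (2007). Write $\varepsilon_n=\varepsilon_{n,\alpha,s}$ and $N=\lceil n\varepsilon_n^2\rceil$, so that $N^{-s\alpha/d}\asymp\varepsilon_n^2$.

Take $q$ from Theorem 4.3, and form the mixture $q'=n^{-1}1_I+(1-n^{-1})q$ with the uniform kernel listed first. Consider the event that the first kernels in (1.2) are those of $q'$, and that the corresponding $U_j$ are within $n^{-4}$ of the stick-breaking fractions of $q'$. By (2.4) this event has prior probability at least $e^{-CN\log n}$.

On this event $\|p-q'\|_1\lesssim N^2n^{-4}$, so $h(p,p_0)\lesssim\varepsilon_n$. Also $p\ge1/(2n)$ on $I$. Lemma 5.2 shows that, with probability tending to one,
$$Z_n\ge\exp[-C_1N(\log n)^2]. \tag{5.3}$$

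Let $N'=\lceil2C_1N(\log n)^2\rceil$, which is $o(n)$. The variable $-\log\sum_{j>N'}W_j$ has a gamma distribution with shape $N'$ and rate $\tau$. Hence for large $n$
$$\Pi\Big(\sum_{j>N'}W_j>n^{-2}\Big)\le\frac{(2\tau\log n)^{N'}}{N'!}\le e^{-N'}.$$
By (5.3) and Fubini's theorem, the posterior probability of this event tends to zero.

Partition its complement into sets $\mathcal U$ according to the kernels $\phi_1,\dots,\phi_{N'}$ and the integer parts of $n^2W_1,\dots,n^2W_{N'}$. For large $n$ each $\mathcal U$ has Hellinger diameter at most $n^{-1/2}$. By (2.4),
$$\sum_{\mathcal U}\sqrt{\Pi(\mathcal U)}\le\Big((n^2+1)\sum_\phi\sqrt{G\{\phi\}}\Big)^{N'}\le\exp[CN(\log n)^3].$$

Now consider the sets $\mathcal U$ that contain a density at distance more than $\varepsilon_n(\log n)^2$ from $p_0$. Bound the posterior probability of each by its square root, and apply Lemma 5.3 to $\Pi(\cdot\mid\mathcal U)$. On the event (5.3), the expected posterior mass of their union is at most
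$$\exp\big[CN(\log n)^3-n\varepsilon_n^2(\log n)^4/8\big],$$
which tends to zero. □
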